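# Why Charging Your Friends Is Not Enough: Tight Worst-Case Bounds for Best-Response Dynamics with a Uniform Access Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shareable goods game of Shin, Lee, Eswaran and Procaccia, each node of an $n$-node network either buys a good or rents it, at a uniform access cost, from an owner at most $k$ hops away. Their simulations run best-response dynamics from random requests and in random order, and access costs remove much of the waste. We determine how much of this gain can be guaranteed for these dynamics, for all $k\le n^{1/3}$. First, if the price is about $\xi$ times the access cost, the worst-case ratio of expected social cost to the optimum is $\Theta(n/\xi+\min\{n/k,\ \xi n^{1-1/\xi}\})$. Second, for fixed $k$, the best access cost lowers this ratio from $\Theta(n)$ only to $\Theta(n\log\log n/\log n)$, even if it is tailored to the network. Third, on trees the best achievable ratio is $\Theta(1)$ for $k=1$, $\Theta(\sqrt n)$ for $k=2$, and the same as on general networks for $k\ge3$.

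## 1 Introduction

A department in which every lab buys its own microscope spends more than it needs to. Shin et al. [2017] model this situation as a game on a network and propose that borrowers pay owners an *access cost*. They prove that a suitable access cost makes the best Nash equilibrium socially optimal, although the worst equilibrium remains very inefficient.

The value of the proposal therefore depends on which equilibrium the players reach. Shin et al. study this question by simulating best-response dynamics, starting from random borrowing requests and using a random order of moves. With one-hop sharing, access costs roughly halve the social cost on three real networks and nearly eliminate the waste on a star. To our knowledge, the only guarantee known for these dynamics is the one that holds for all equilibria.

We find the best possible guarantee, up to constant factors. Our results concern these dynamics, a single access cost for all nodes, and sharing range $k\le n^{1/3}$.

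- *Every Access Cost:* We give matching upper and lower bounds on the worst-case expected inefficiency. The access cost recommended by Shin et al. gives $\Theta(n/k)$, the same as free borrowing.
- *Limits of Mechanism Design:* For fixed $k$, a much smaller access cost improves the guarantee by a factor of order $\log n/\log\log n$. One network shows that no access cost does better. For fixed $k$, each fixed access cost also makes some network worse off by a factor of $\Omega(n)$.
- *Trees:* With the best access cost, worst-case inefficiency on trees rises from constant, to $\sqrt n$, to nearly linear as $k$ goes from 1 to 3.

Section 2 describes the game and the dynamics, and Section 3 contains the analysis. Section 4 compares it with the published simulations. Section 5 covers related work, and Section 6 concludes.

## 2 The Model

We use the game and the dynamics of Shin et al. [2017] unchanged.

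### 2.1 Shareable Goods Game with Access Costs (SGG-AC)

The players are the nodes of an undirected network with at most $n$ nodes, none isolated. The *neighbors* $N(v)$ of $v$ are the nodes at distance between 1 and $k$ from $v$, and $d(v)=|N(v)|$. We reserve *adjacent* for distance 1.

Each node either buys the good at price $p$, becoming an *owner*, or *follows* one neighbor. Access to the good is worth $b>p$, and the access cost is $a\in(0,p)$, where $p/a$ is not an integer. An owner with $F$ followers has utility $b-p+aF$. A follower of an owner has utility $b-a$, and a follower of a non-owner has utility 0. So buying beats renting exactly when $F\ge\xi$, where $\xi=\lceil p/a\rceil-1$. Choosing an access cost amounts to choosing a positive integer $\xi$.

In the game without access costs (SGG), borrowing is free, and a node wants to own exactly when no neighbor does.

Social cost is $p$ times the number of owners. The optimum is $p\gamma$, where $\gamma$ is the size of a smallest *$k$-dominating set*, a set within distance $k$ of every node.

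### 2.2 Best-Response Dynamics

Initially nobody owns, and each node independently follows a uniformly random neighbor. We say that it *requests* that neighbor. The nodes are put in a uniformly random order and take turns in that order, round after round. At its turn, a node $v$ acts as follows.

1. If $v$ has at least $\xi$ followers, or no neighbor owns, then $v$ becomes or remains an owner.
2. Otherwise, if $v$ already follows an owner, it changes nothing.
3. Otherwise, $v$ follows a random owner in $N(v)$, giving up its own good if it has one.

This is Algorithm 1 of Shin et al. By their Theorem 5, it reaches a Nash equilibrium (NE) within three rounds. In SGG, nodes move in random order and buy when no neighbor owns. We generate the order by sorting independent uniform *times* $t_v\in[0,1]$.

## 3 Analysis of Equilibria

**Definition 1 (Price of Dynamics).** The *price of dynamics* is
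$$\mathsf{PoD}=\mathbb E[\text{number of owners in the NE reached}]\,/\,\gamma .$$

Throughout, $n$ is sufficiently large, $1\le k\le n^{1/3}$, and $L=\ln n/\ln\ln n$. Hidden constants are absolute, except in Theorem 3. We use two bounds of Shin et al. (their Theorems 2 and 4): every NE has $O(n/k)\cdot\gamma$ owners in SGG, and $O(n/k+n/\xi)\cdot\gamma$ owners in SGG-AC.

**Table 1:** Worst-case $\mathsf{PoD}$. The last column holds whether or not the access cost may depend on the network.

| Networks | No access cost | Best access cost |
|---|---|---|
| all | $\Theta(n/k)$ | $\Theta(n/(k+L))$ |
| trees, $k=1$ | $\Theta(n)$ | $\Theta(1)$ |
| trees, $k=2$ | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| trees, $k\ge3$ | $\Theta(n/k)$ | $\Theta(n/(k+L))$ |

### 3.1 Permanent Owners

Following Shin et al., an owner is *rich* if it has at least $\xi$ followers, and *poor* otherwise. There are at most $n/\xi$ rich owners. In an NE, no neighbor of a poor owner owns.

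A node is *popular* if it receives at least $\xi$ initial requests. A node $v$ is an *anchor* if at least $\xi$ unpopular nodes request $v$ and come after $v$ in the order.

**Lemma 1 (Permanence).**

(a) An unpopular node never starts to own while one of its neighbors owns.

(b) An owner with at least $\xi$ unpopular followers owns forever. In particular, an anchor owns from its first turn on.

(c) If $x$ comes before all its neighbors and none of them is popular, then none of them ever owns.

*Proof.* A non-owner gains no followers, since nodes only switch to owners. An unpopular node starts with fewer than $\xi$ followers, and it stops owning only when it has fewer than $\xi$. So it has fewer than $\xi$ followers whenever it is a non-owner, which gives (a).

In (b), the unpopular followers stay as long as the owner owns, by (a) and rule 2. The owner owns as long as they stay. An anchor still has its later requesters at its first turn, so it buys.

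In (c), $x$ buys at its first turn. It keeps the good while no neighbor owns, and by (a) no neighbor buys while $x$ owns. ∎

The *load* $\lambda(v)=\sum_{u\in N(v)}1/d(u)$ is the expected number of requests that $v$ receives. A union bound over sets of $\xi$ requesters gives
$$\Pr[v\text{ is popular}]\le \lambda(v)^\xi/\xi!\le(e\lambda(v)/\xi)^\xi. \tag{1}$$
Call $v$ *light* if $\lambda(v)\le\xi/12$. The loads sum to the number of nodes, so at most $12n/\xi$ nodes are not light. We need two more facts.

**(F1)** Suppose that, after some conditioning, the requests are still independent and each $w\in N(u)$ requests $u$ with probability at most $2/d(w)$. If $u$ is light, it is popular with conditional probability at most $(e/6)^\xi\le2^{-\xi}$. The proof is the same as for (1).

**(F2)** Throw balls independently into bins, each ball with its own distribution, and let $B_i$ be the number in bin $i$. If the functions $\varphi_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_i\varphi_i(B_i)\le\prod_i\mathbb E\varphi_i(B_i)$ [Dubhashi and Ranjan, 1998].

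**Lemma 2 (Anchors).** Let $T\subseteq N(c)$ be a nonempty set of light nodes, and let $\mu=\sum_{u\in T}1/d(u)$. Then $c$ fails to be an anchor with probability at most $11\xi/\mu$.

*Proof.* Let $W$ be the set of nodes in $T$ that request $c$ and come after $c$. Let $Z$ be the number of unpopular nodes in $W$. Put $\beta=\xi/(\xi+1)$ and $\delta=(1-\beta)/2$.

Condition on the times and on which nodes of $T$ request $c$. A node $w\in T$ that does not request $c$ has $d(w)\ge2$, and it requests each other neighbor with probability $1/(d(w)-1)\le2/d(w)$. By (F1), each node of $W$ is popular with probability at most $1/2$. Apply (F2) to the nodes of $W$, using the function that equals $\beta$ below $\xi$ and 1 from $\xi$ on. The conditional expectation of $\beta^Z$ is then at most $(1-\delta)^{|W|}$.

Given only $t_c=t$, each $u\in T$ lies in $W$ independently with probability $(1-t)/d(u)$. Hence
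$$\mathbb E\beta^Z\le\int_0^1e^{-\delta\mu(1-t)}\,dt\le\frac{2(\xi+1)}{\mu}.$$
Since $\beta^{-\xi}\le e$, Markov's inequality gives $\Pr[Z<\xi]\le2e(\xi+1)/\mu\le11\xi/\mu$. ∎

### 3.2 Social Inefficiency on General Networks

**Theorem 1 (PoD for Every Access Cost).** For every $\xi\ge1$ and $k\le n^{1/3}$, the worst-case $\mathsf{PoD}$ in SGG-AC is
$$\Theta\Big(\frac n\xi+\min\Big\{\frac nk,\ \xi\, n^{1-1/\xi}\Big\}\Big).$$

*Proof.* **Upper bound.** The bound $O(n/\xi+n/k)$ holds for every NE, so it suffices to prove $O(n/\xi+\xi n^{1-1/\xi})$. Set
$$\theta=\max\{1/\xi,\ 64\,\xi n^{-1/\xi}\},\qquad M=\lceil2\xi(16\xi/\theta)^\xi\rceil,\qquad\Delta=2M/\theta .$$
If $\theta>1$, the trivial bound $n$ suffices, so assume $\theta\le1$. Then $1\le(16\xi/\theta)^\xi\le n4^{-\xi}$, and therefore
$$\xi\Delta\le6\xi^34^{-\xi}n=O(n/\xi). \tag{2}$$

At most $13n/\xi$ nodes are rich owners or are not light. By Lemma 1(b), a poor owner in the final NE has no anchor among its neighbors. Call a node with no anchor among its neighbors *exposed*. We count the exposed light nodes in three steps.

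*Step 1: few neighbors.* Fix a smallest $k$-dominating set $D$. Assign each light node $u\notin D$ with $d(u)\le\Delta$ to a neighbor in $D$. If $j\ge1$ nodes are assigned to $c$, Lemma 2 shows that $c$ fails to be an anchor with probability at most $11\xi\Delta/j$. Including $D$ itself, the expected number of exposed light nodes with $d(u)\le\Delta$ is at most $(1+11\xi\Delta)\gamma$.

*Step 2: many neighbors, mostly weak.* Let $H$ be the set of light nodes with $d(u)>\Delta$. Put $\mu(v)=\sum_{u\in N(v)\cap H}1/d(u)$, and call $v$ *weak* if $\mu(v)<\theta$. Exchanging the order of summation gives
$$\sum_{x\in H}\frac{|\{v\in N(x):v\text{ is weak}\}|}{d(x)}=\sum_{v\text{ weak}}\mu(v)\le\theta n .$$
So at most $2\theta n$ nodes of $H$ have at least half of their neighbors weak.

*Step 3: the rest of $H$.* Fix any other $x\in H$. It has more than $\Delta/2\ge M$ neighbors that are not weak. Let $S$ consist of exactly $M$ of them, and let $P=H\setminus S$. For $v\in S$, let $Y_v$ count the nodes of $P$ that request $v$ and come after $v$.

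Fix $v\in S$. The weights $1/d(u)$ of the nodes $u\in N(v)\cap P$ sum to at least $\theta-M/\Delta=\theta/2$. Each weight is less than $1/\Delta\le\theta/(4\xi)$. So we can greedily form $\xi$ disjoint groups of these nodes, each of total weight between $\theta/(4\xi)$ and $\theta/(2\xi)$.

A given group contains a node that requests $v$ and has time above $1/2$ with probability at least $1-e^{-\theta/(8\xi)}\ge\theta/(16\xi)$. These $\xi$ events and the event $t_v\le1/2$ are independent. Thus
$$\Pr[Y_v\ge\xi]\ge\tfrac12\big(\theta/(16\xi)\big)^\xi\ge\xi/M .$$

Given the times of $S$, the $Y_v$ are bin counts of independent balls, and the law of $Y_v$ depends only on $t_v$. Applying (F2) and averaging over these independent times gives
$$\Pr[Y_v<\xi\text{ for all }v\in S]\le(1-\xi/M)^M\le e^{-\xi}.$$

Now condition on all times, on which nodes of $P$ request a node of $S$, and on the targets of those requests. This determines every $Y_v$. If some $Y_v\ge\xi$, fix $\xi$ of the nodes that it counts. They are light and lie outside $S$. Each $w\in P$ has at least $d(w)-M\ge d(w)/2$ neighbors outside $S$, so (F1) applies. With probability at least $1-\xi2^{-\xi}$, none of the fixed nodes is popular, and then $v$ is an anchor. Hence $x$ is exposed with probability at most $e^{-\xi}+\xi2^{-\xi}\le2/\xi$.

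In total, the expected number of owners is at most
$$15n/\xi+2\theta n+(1+11\xi\Delta)\gamma .$$
Dividing by $\gamma\ge1$ and using (2) proves the upper bound.

**Lower bound.** We may assume $k\ge3$. Indeed, the dynamics and $\gamma$ depend only on the sets $N(v)$. For $k\in\{1,2\}$, take the network built for range 4 and join all pairs at distance at most $4/k$. This preserves every $N(v)$.

For positive integers $\Lambda$ and $q$, put
$$h=50\Lambda q,\qquad r=\lfloor n/(10h)\rfloor,\qquad g=qr .$$
The *broom tree* $B(\Lambda,q)$ has a root $z$, with $g$ adjacent leaves called *lenders*, and $h$ *brooms*. A broom is a path of $k-2$ nodes hanging from $z$, with $r$ leaves called *clients* attached to its last node. Every client is at distance exactly $k$ from every lender. We only use parameters for which $k,h\le r$. The tree then has at most $3hr\le3n/10$ nodes, and $g=\Theta(n/\Lambda)$.

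Let $\ell=\lceil2k/3\rceil$. The *spider* has a center and $m=\lfloor n/(4\ell)\rfloor$ legs, each a path of $\ell$ nodes. For $\Lambda\le n^{1/3}$, form the tree $G_\Lambda$ by joining a lender of $B(\Lambda,100)$ to the tip of the spider's first leg through a path of $2k$ new nodes. It has at most $n$ nodes. The root, the spider's center and a middle node of the joining path show that $\gamma\le3$.

**Claim 1.** If $\xi\le\Lambda$, the expected number of owners on $G_\Lambda$ is $\Omega(n/\Lambda)$. The same holds on $B(\Lambda,100)$ alone.

*Proof.* In either network, a client's neighbors are the $g$ lenders and at most $r+k+h\le3r$ other nodes. These others are the rest of its broom, the root, and the first nodes of the other brooms. Each lender has at least $hr$ neighbors, and each of the others has all $g$ lenders as neighbors. So a client $u$ has $d(u)\le2g$ and
$$\lambda(u)\le\frac g{hr}+\frac{3r}g=\frac1{50\Lambda}+\frac3{100}\le\frac1{12}.$$
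Apply Lemma 2 to a lender, with $T$ the set of all clients. Here $\mu\ge hr/(2g)=25\Lambda$, so the lender is an anchor with probability greater than $1/2$. The expected number of owners is at least $g/2$. ∎

**Claim 2.** If $\xi\ge2L$, the expected number of owners on $G_\Lambda$ is $\Omega(n/k)$.

*Proof.* Call a spider node *inner* if it is within $k-\ell=\lfloor k/3\rfloor$ of the center, and *outer* otherwise. Every spider node is within distance $k$ of every inner node, so it has at least $m\lfloor k/3\rfloor\ge m\ell/4$ neighbors. Every node of the joining path has at least $k$ neighbors.

Let $U$ consist of the spider and the $k$ nearest nodes of the joining path. All neighbors of nodes in $U$ lie in the spider or on that path. So every load in $U$ is at most $4(m\ell+1)/(m\ell)+2\le7$. By (1), $U$ contains a popular node with probability at most $n(7e/\xi)^\xi\le n^{-1+o(1)}$.

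There are at least $m\ell/2\ge|U|/3$ outer nodes. So, with probability at least $1/4$, no node of $U$ is popular and the first node $x$ of $U$ in the order is outer. The set $N(x)$ lies in $U$ and contains all inner nodes. By Lemma 1(c), no inner node ever owns. The tip of any leg but the first has only inner nodes and nodes of its own leg as neighbors. Hence each of these $m-1=\Omega(n/k)$ legs contains an owner. ∎

**Claim 3.** If $\xi<2L$, some network has $\mathsf{PoD}=\Omega(\min\{n/k,\ \xi n^{1-1/\xi}\})$.

*Proof.* The construction is in Appendix A. ∎

Claims 2 and 3 give the second term of the theorem for every $\xi$. Claim 1 with $\Lambda=\xi$ gives the first term for $\xi\le n^{1/3}$. For larger $\xi$ we have $n/\xi\le n/k$, so Claim 2 gives it. ∎

The formula reflects two ways to fail. A high access cost lets many redundant owners live off a few followers each. A low access cost may have no effect, because no node collects enough requests to respond to it. The scale $L$ appears because it is the order of the largest bin count when $n$ balls are thrown uniformly into $n$ bins [Gonnet, 1981].

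For $\xi\le L/2$ we have $n^{1/\xi}\ge\ln^2n\ge\xi^2$, so the bound is $\Theta(n/\xi)$. For $\xi\ge2L$ we have $n^{1/\xi}\le\xi$, so it is $\Theta(n/\xi+n/k)$, the order of the price of anarchy. The threshold $\xi=\max(2\lfloor k/2\rfloor+1,2)$ recommended by Shin et al. gives $\Theta(n/k)$.

A designer who sees the network might hope to avoid both failures. However, one network can contain both.

**Theorem 2 (PoD for the Best Access Cost).** Let $k\le n^{1/3}$.

(a) Some $\xi$, depending only on $n$ and $k$, gives $\mathsf{PoD}=O(n/(k+L))$ on every network.

(b) There is a connected network, which is a tree if $k\ge3$, on which $\mathsf{PoD}=\Omega(n/(k+L))$ for every $\xi$.

(c) In SGG, the worst-case $\mathsf{PoD}$ is $\Theta(n/k)$, also when restricted to trees.

*Proof.* For (a), apply Theorem 1 with $\xi=\lfloor L/2\rfloor$ if $k\le L$, and with $\xi=k$ otherwise.

For (b), take $G_\Lambda$ with $\Lambda=\lceil2L\rceil$, converted as above if $k\le2$. Claims 1 and 2 together cover every $\xi$.

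In (c), the upper bound holds for every NE. For $k\ge3$, the proof of Claim 2 applies with no node counted as popular. For $k\le2$, take a spider with $\lfloor(n-1)/k\rfloor$ legs of $k$ nodes. Unless its center moves first, the center never owns and every leg contains an owner. ∎

**Theorem 3 (Harm from Access Costs).** For every fixed $k$ and $\xi$, there is a connected network on which every NE of SGG has $O(1)$ owners, while the dynamics in SGG-AC end with $\Omega(n)$ owners in expectation.

*Proof.* As before, assume $k\ge3$, and take $B(\xi,100)$. Claim 1 gives the second statement. In an NE of SGG, no two owners are neighbors. So each broom has at most one owner, and the lenders and the root together have at most one. The total is at most $h+1=5000\xi+1$. ∎

### 3.3 Social Inefficiency on Trees

Theorem 2 settles trees for $k\ge3$. For shorter ranges, access costs help far more.

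**Theorem 4 (PoD on Trees).**

(a) For $k=1$, every tree has $\mathsf{PoD}\le\xi+3$. For $\xi<n$, the $n$-node star has $\mathsf{PoD}=1+\xi(n-2)/n$.

(b) For $k=2$, every tree has $\mathsf{PoD}=O(\sqrt n)$ when $\xi=\lceil\sqrt n\rceil$. Some tree has $\mathsf{PoD}=\Omega(\sqrt n)$ for every $\xi$.

*Proof.* Fix a smallest $k$-dominating set $D$. Assign each node to its nearest member of $D$, breaking ties by a fixed order on $D$. This splits the tree into $\gamma$ connected *cells*, with exactly $\gamma-1$ edges between cells.

(a) The upper bound is trivial for a two-node tree, so assume at least three nodes. Every non-leaf is in $D$ or is an endpoint of an edge between cells. So there are at most $3\gamma$ non-leaves. At most $\gamma$ nodes are adjacent to leaves, since $D$ contains each such node or one of its leaves.

Let $c$ be adjacent to $j\ge1$ leaves, all of which request $c$. If at least $\xi$ of them come after $c$, then $c$ buys at its first turn. While $c$ owns, its leaves have no followers. So the later leaves stay with $c$, it owns forever, and none of its leaves owns in the end. Fewer than $\xi$ leaves come after $c$ with probability at most $\xi/(j+1)$. These leaves therefore contribute at most $\xi$ owners in expectation, which proves the upper bound.

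On the star, fewer than $\xi$ leaves come after the center with probability exactly $\xi/n$. In that case at least one leaf comes earlier, the earlier leaves buy, the center rents, and the remaining leaves buy. There are then $n-1$ owners, and otherwise there is one.

(b) For the upper bound, root each cell at its member $c$ of $D$. A *branch* is a child of $c$ that has children in the cell, together with those children. The nodes of a branch are pairwise neighbors, and so are the nodes of a cell that lie in no branch. Each such set contains at most one poor owner. At most $2\gamma$ branches touch an edge between cells. Call the other branches *clean*.

In a clean branch with $i\ge1$ leaves, each leaf has exactly $i+1$ neighbors, and each of those has at least $i+1$. So these leaves have load at most 1 and are light. Their weights $1/d(u)$ sum to $i/(i+1)\ge1/2$.

If the cell of $c$ has $j\ge1$ clean branches, Lemma 2 shows that $c$ fails to be an anchor with probability at most $22\xi/j$. When $c$ is an anchor, these branches contain no poor owner. The expected number of owners is thus at most $n/\xi+(3+22\xi)\gamma=O(\sqrt n)\cdot\gamma$.

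For the lower bound, take a root with $g=\Theta(\sqrt n)$ children, each adjacent to $r=400g$ leaves. Here $\gamma=1$, and every node has at least $r+1$ neighbors. Every load is at most $g$, and every leaf has load at most 1.

Suppose $\xi>50g$. By (1), with probability $1-o(1)$ no node is popular and the first node to move is a leaf. By Lemma 1(c), the root then never owns, so each of the $g$ branches contains an owner.

Suppose $\xi\le50g=r/8$. Fix a branch, and let $K$ be the branch together with the root. With probability at least $1-2(\xi+1)/(r+2)\ge1/2$, the first $\xi+1$ nodes of $K$ in the order are leaves, say $x_0,\dots,x_\xi$. Given such an order, $x_1,\dots,x_\xi$ are all unpopular with probability at least $1/10$:

- For $\xi\ge3$, (1) bounds the failure probability by $\xi/\xi!\le1/2$.
- For $\xi\le2$, they receive no requests with probability at least $(1-2/(r+1))^{r+2}\ge1/10$.

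In that event $x_0$ buys and $x_1,\dots,x_\xi$ follow it, so $x_0$ owns forever by Lemma 1. The expected number of owners is at least $g/20$. ∎

## 4 Comparison with Experiments

We ran no new simulations, but Theorem 4(a) can be checked against the averages over 1,000 runs that Shin et al. report for the 100-node star. Each reported value is within one standard error of the exact one.

**Table 2:** Expected social cost on the star, with $k=1$ and $p=1$.

| $\xi$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Theorem 4(a) | 1.98 | 2.96 | 5.90 | 10.8 | 20.6 |
| Shin et al., Table 4 | 1.69 | 3.06 | 5.92 | 10.2 | 20.5 |

The near-optimal outcome they observe on the star extends, up to a constant factor, to every tree when $k=1$. By Theorems 2 and 4(b), it extends neither to all networks nor to all trees with a fixed $k\ge2$.

## 5 Related Work

The closest work is that of Shin et al. [2017], which builds on the best-shot game [Hirshleifer, 1983] and on public goods in networks [Bramoullé and Kranton, 2007]. The model, the dynamics, their convergence, and the distinction between rich and poor owners come from that paper. Our spider adapts the tree in its price-of-anarchy lower bound. That paper bounds the best and worst equilibria, whereas we bound the equilibrium that its algorithm selects.

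Without access costs, the dynamics are the random greedy algorithm for a maximal independent set in the $k$-th power of the network. Krivelevich et al. [2020] analyze this algorithm and review its history, including the use of independent times that we adopt. With access costs, owners can be neighbors and can withdraw, so the outcome is no longer a greedy independent set.

The quality of outcomes selected by dynamics has been studied in other games. Feldman et al. [2017] compare rules for choosing the next player in congestion games. Our measure is in the spirit of the average price of anarchy of Panageas and Piliouras [2016]. Balcan et al. [2011] steer covering and packing games toward good states by broadcasting advice. Misiak and Dziubiński [2026] study the convergence time of random-order best responses in network public goods games with continuous effort. None of these works treats rental payments to owners.

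## 6 Final Words

A suitable access cost creates an optimal equilibrium, but no uniform access cost reliably leads these dynamics to it. For fixed $k$, the best one improves the worst case by a factor of order $\log n/\log\log n$ and no more. This is a worst-case statement about one starting rule, and it is consistent with the gains observed on real networks. A stronger guarantee requires restricting the network, as with trees and $k\le2$, or changing something beyond the size of the fee, such as where the first requests are sent.

## A Proof of Claim 3

*Proof.* Recall that $k\ge3$ and $\xi<2L$. Put
$$q=\big\lceil200\max\{1,\ n^{1/\xi}/\xi\}\big\rceil .$$
Then $n/q=\Theta(\min\{n,\ \xi n^{1-1/\xi}\})$, so we need a network with $\mathsf{PoD}=\Omega(n/(k+q))$. If $q\ge\xi$, Claim 1 with $\Lambda=\xi$ provides one. Assume therefore that $200\le q<\xi$.

*Construction.* Start from $B(\xi,q)$, and put $m=\lfloor r/(4000(k+q))\rfloor$. Since $h\le200L^2$, we have $k,h\le r$ and $m\ge1$. Add a node $c$, join it to $z$ by a new path of length $k-1$, and attach to $c$ a set of $g$ leaves called *decoys*.

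For each broom, add $m$ *probes*. A probe has two parts:

- A path $x_1,\dots,x_k$, where $x_1$ is adjacent to $c$ and $x_k$ is adjacent to all clients of the broom.
- A path of $\lfloor k/2\rfloor$ further nodes. Its first node is adjacent to the middle node of $x_1,\dots,x_k$, or to both middle nodes if $k$ is even. Its last node is the *tip*.

The network has at most $3hr+k+g+2khm\le n$ nodes, and $\{z,c\}$ is $k$-dominating. A tip is at distance exactly $k$ from $c$ and from the clients of its broom. These are its only neighbors outside its probe. No client is a neighbor of $c$, since the routes between them have length at least $\min\{k+1,\ 2k-2\}>k$.

*Loads.* Every probe node has the $r$ clients of its broom as neighbors. Every probe node other than $x_k$ and the tip is within distance $k-1$ of $c$, so it has the $g$ decoys as neighbors. Hence the probes of one broom contribute at most
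$$\frac{2m}r+\frac{2km}g\le\frac1{1000q}$$
to the load of any node.

The neighbors of a client $u$ are the lenders, the probes of its broom, and at most $3r$ other nodes, each of which has all lenders as neighbors. Thus $d(u)\le2g$ and
$$\lambda(u)\le\frac1{50\xi}+\frac3q+\frac1{1000q}\le\frac4q .$$
Since $q\xi\ge200n^{1/\xi}$, (1) shows that some client is popular with probability at most $n(4e/(q\xi))^\xi\le2^{-\xi}$.

Outside the probes, $c$ has at most $2g+k+h\le3g$ neighbors, and each of them has at least $g$ neighbors. So
$$\lambda(c)\le3+\frac h{1000q}=3+\frac{\xi}{20}\le\frac\xi{12},$$
and $c$ is popular with probability at most $2^{-\xi}$.

*Dynamics.* Let $v$ be the first lender in the order. With probability $1-2^{-g}$, we have $t_v\le1/2$. Given the times of the lenders, each client independently requests $v$ and has time above $1/2$ with probability at least $1/(4g)$. The expected number of such clients is at least $hr/(4g)=12.5\xi$. By Chebyshev's inequality, there are fewer than $\xi$ of them with probability at most $4/(12.5\xi)<0.01$.

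Fix a broom. The lender $v$ comes before $c$ and all $r$ clients of this broom with probability $g/(g+r+1)\ge0.99$. By a union bound, the following all hold with probability at least $1/2$:

- Neither $c$ nor any client is popular.
- The lender $v$ is an anchor.
- The lender $v$ comes before $c$ and the clients of the fixed broom.

In that event, $v$ owns from its first turn on. It is a neighbor of $c$ and of these clients, so by Lemma 1(a) none of them ever owns. Each tip must have access in the final NE, so each of the $m$ probes of the broom contains an owner.

Summing over brooms, the expected number of owners is at least $hm/2=\Omega(n/(k+q))$, while $\gamma\le2$. ∎
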